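\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\title{On the largest vector spaces of linearizations for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question how large a vector space of linearizations can be is studied over the real and the complex numbers. For every matrix pencil $F(\lambda)$, regular or singular, square or rectangular, the largest dimension of a vector space in which almost every member is strictly equivalent to $F(\lambda)$ is determined explicitly. Flanders' bound for spaces of matrices of bounded rank is a special case. For an $n\times n$ matrix polynomial of degree $k\ge2$ with nullity $\delta$ and $r$ eigenvalues (finite and infinite, counted with multiplicity), the largest vector spaces of $kn\times kn$ strong linearizations have dimension $kn(2kn-2\delta-r)$. In the regular case this number is $k^2n^2$, and all spaces attaining it are classified. Moreover, a linear ansatz that covers all $n\times n$ matrix polynomials of degree at most $k$ by $kn\times kn$ pencils is shown to have at most $k(k-1)n^2$ free parameters. Up to strict equivalence and transposition of the polynomial, only the block Kronecker ansatz equations attain this number.
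\end{abstract}

\section{Introduction}

Polynomial eigenvalue problems are usually solved by linearization, and since \cite{MMMM} it has been customary to look for a suitable linearization inside a vector space of pencils. For a regular $n\times n$ matrix polynomial $P(\lambda)$ of degree $k$, the spaces $\mathbb{L}_1(P)$ and $\mathbb{L}_2(P)$ from \cite{MMMM} have dimension $k(k-1)n^2+k$, and almost all of their members are strong linearizations. The theory has been extended to singular polynomials \cite{DDM}, in a generalized sense to rectangular ones \cite{DB}, and to other polynomial bases \cite{FS1,NNT}. In particular, let $\Phi_k=[\,\phi_{k-1}\;\cdots\;\phi_0\,]^T$ come from an orthogonal or degree-graded basis. Fa\ss bender and Saltenberger \cite{FS1} showed that the solutions of the ansatz equation
\begin{equation}\label{ansatz}
\cL(\lambda)\big(\Phi_k(\lambda)\otimes I_n\big)=v\otimes P(\lambda)
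\end{equation}
form the space $\mathbb{M}_1(P)$ of all pencils
\begin{equation}\label{M1}
\big[\,v\otimes I_n\;\;B\,\big]F_\Phi^P(\lambda),
\end{equation}
where $F_\Phi^P(\lambda)$ is one fixed strong linearization and $B$ is any $kn\times(k-1)n$ matrix. Further constructions include large spaces of block-symmetric linearizations \cite{BDFR} and the block Kronecker ansatz spaces \cite{BDPSZ,FS2}, which build on \cite{DLPV}. These constructions give lower bounds for the size of a vector space of linearizations. We are not aware of any upper bound, or of any result saying which other ansatz equations are possible.

This paper settles three questions of this kind over $\mathbb{R}$ and $\mathbb{C}$.

Our main result, Theorem \ref{thm_main}, gives for \emph{every} pencil $F(\lambda)$ the largest dimension of a vector space in which almost every member is strictly equivalent to $F(\lambda)$. The answer depends only on the minimal indices and on the size of the regular part. It is attained by a block triangular space assembled from one-sided multiples of fixed pencils, as in (\ref{M1}). As a consequence we obtain the largest dimension of a vector space of $kn\times kn$ strong linearizations for any square $P(\lambda)$, regular or singular.

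Secondly, for regular $P(\lambda)$ we describe all spaces of the largest dimension, which is $k^2n^2$.

Thirdly, we consider constructions that, like (\ref{ansatz}) for a fixed $v$, are linear and apply to all $n\times n$ polynomials of degree at most $k$ at once. Such a construction of $kn\times kn$ pencils never has more free parameters than the matrix $B$ in (\ref{M1}). The constructions with exactly this many parameters turn out to be, up to trivial changes, the $k$ block Kronecker ansatz equations.

The closest earlier results concern spaces of constant matrices. Flanders \cite{Fla} bounded the dimension of spaces of bounded rank, and over our two fields his bound is a special case of Theorem \ref{thm_main}. Gerstenhaber \cite{Ger} found the largest spaces of nilpotent matrices, and Theorem \ref{thm_regular} is an analog of his theorem for pencils. We borrow three ideas from this area: a second order condition at a generic member of the space \cite{Fla}, the degeneration of a space under a group action (see, e.g., \cite{DKK}), and the combination of trace orthogonality with Jacobson's theorem \cite{MOR}. The pattern of our optimal spaces was suggested by the combinatorics of the polytopes in \cite{BDKT}, but no result from there is used.

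Section \ref{sec_prelim} fixes the notation and lists the classical facts we need. Triangular ansatz spaces are constructed in Section \ref{sec_tri} and proven to be optimal in Section \ref{sec_main}. Section \ref{sec_reg} classifies the largest spaces for regular matrix polynomials, and Section \ref{sec_ansatz} the optimal ansatz equations. Section \ref{sec_sym} contains a bound for symmetric and block-symmetric pencils. We conclude in Section \ref{sec_concl}.

\section{Preliminaries and Basic Notation}\label{sec_prelim}

Throughout, $\F$ is $\mathbb{R}$ or $\mathbb{C}$, $P(\lambda)$ is an $n\times n$ matrix polynomial of degree $k\ge2$, and $N=kn$. We often omit the argument $\lambda$. An $N\times N$ pencil $\cL$ is a linearization for $P$ if it is unimodularly equivalent to $P\oplus I_{N-n}$. It is a strong linearization if, in addition, $\lambda\cL(1/\lambda)$ is a linearization for $\lambda^kP(1/\lambda)$. By \cite[Lem.~2.3]{DDM}, $\cL$ is a strong linearization if and only if $\cL$ and $P$ have the same nullity over $\F(\lambda)$ and the same finite and infinite elementary divisors.

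For nonsingular constant matrices $S,T$, the pencils $\cL$ and $S\cL T$ are called strictly equivalent, and so are the spaces of pencils $\V$ and $S\V T$. A property holds for \emph{almost every} member of $\V$ if it holds outside the zero set of a nonzero polynomial on $\V$. We call $\V$ a \emph{vector space of (strong) linearizations} for $P$ if almost every member is a (strong) linearization for $P$. For any $p\times q$ pencil $F$, we call $\V$ an \emph{$F$-space} if almost every member is strictly equivalent to $F$, and we set
\[
d(F):=\max\{\dim\V \mid \V\text{ is an $F$-space}\}.
\]

Over $\mathbb{C}$, the class of pencils strictly equivalent to $F$ is an orbit of an algebraic group. It is therefore an embedded submanifold and locally closed in the Zariski topology. Real pencils that are strictly equivalent over $\mathbb{C}$ are so over $\mathbb{R}$. Hence $\V$ is an $F$-space as soon as its members strictly equivalent to $F$ are Zariski dense in $\V$. The strong linearizations for $P$ fall into finitely many classes. So the vector spaces of strong linearizations for $P$ are exactly the $F$-spaces in which $F$ is some strong linearization for $P$.

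Let
\[
L_\epsilon=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix}\in\F[\lambda]^{\epsilon\times(\epsilon+1)},\qquad
\Lambda_\epsilon=[\,\lambda^\epsilon\;\cdots\;\lambda\;1\,]^T,
\]
so that $L_\epsilon\Lambda_\epsilon=0$. By Kronecker's theorem, any $p\times q$ pencil is strictly equivalent to a direct sum $F=\bigoplus_jF_j$ of singular blocks $L_\epsilon$ and $L_\eta^T$ and at most one regular block $R$ of size $r\times r$, which we do not decompose further. We arrange the blocks according to the chain of \emph{types}
\begin{equation}\label{chain}
L_0<L_1<L_2<\cdots<R<\cdots<L_2^T<L_1^T<L_0^T.
\end{equation}
If $F_j$ has size $p_j\times q_j$, this is the order of increasing \emph{slope} $\theta_j=p_j/q_j\in[0,\infty]$. The letter $R$ also serves as the index of the regular block.

The tangent space of the class of $F$ at $F$ is
\[
\cT=\{aF+Fb\mid a\in\F^{p\times p},\ b\in\F^{q\times q}\}.
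\]
A pencil lies in $\cT$ if and only if each of its blocks $(i,j)$ lies in the range $\cT_{ij}$ of
\begin{equation}\label{tangent}
(a_{ij},b_{ij})\mapsto a_{ij}F_j+F_ib_{ij},\qquad a_{ij}\in\F^{p_i\times p_j},\ b_{ij}\in\F^{q_i\times q_j}.
\end{equation}
The nullity of this map is known \cite{DE}. For $(F_i,F_j)=(L_\epsilon,L_{\epsilon'})$ or $(L_{\epsilon'}^T,L_\epsilon^T)$ it is $\max\{0,\epsilon'-\epsilon+1\}$. It is $r$ for $(L_\epsilon,R)$ and $(R,L_\eta^T)$, it is $\epsilon+\eta$ for $(L_\epsilon,L_\eta^T)$, and it is zero whenever $\theta_i>\theta_j$. In other words, except for the pair $(R,R)$ the nullity equals
\[
h_{ij}:=\max\{0,\;p_ip_j+q_iq_j-2p_iq_j\}.
\]
Note that $h_{RR}=0$. We write $z_R$ for the actual nullity of (\ref{tangent}) for the pair $(R,R)$, with $z_R=0$ if $r=0$. Comparing dimensions gives the first of the following facts. The others are classical.

\begin{enumerate}
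\item[(F1)] Except for the pair $(R,R)$, the space $\cT_{ij}$ contains all $p_i\times q_j$ pencils if $\theta_i\le\theta_j$ or if the types of $F_i$ and $F_j$ are neighbors in (\ref{chain}).
\item[(F2)] (Frobenius, see \cite{Die}.) A linear map on $\F^{m\times m}$ that multiplies the determinant by a nonzero constant has the form $X\mapsto SXT$ or $X\mapsto SX^TT$ with nonsingular $S,T$.
\item[(F3)] (Jacobson \cite[Ch.~II]{Jac}.) The members of a vector space of nilpotent matrices that is closed under $A\circ B:=AB+BA$ have a common nonzero null vector.
\item[(F4)] The determinant is an irreducible polynomial on $\F^{m\times m}$, and $\det(A+Z)=\det A$ for all $A$ implies $Z=0$. Both statements also hold on the space of symmetric matrices.
\end{enumerate}

\section{Triangular Ansatz Spaces}\label{sec_tri}

In this section and the next, $F=\bigoplus_jF_j$ is a $p\times q$ pencil in the form just described. A \emph{window} is a pair of neighboring types in (\ref{chain}), that is,
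\[
\omega=\{L_e,L_{e+1}\}\quad\text{or}\quad\omega=\{L_{e+1}^T,L_e^T\},\qquad e\ge0.
\]
These types need not occur in $F$. We write $j<\omega$ or $j>\omega$ if the type of $F_j$ comes before or after both members of $\omega$. Put
\begin{align*}
\alpha_{ij}&:=p_ip_j-h_{ij}=\min\{p_ip_j,\;(2p_i-q_i)q_j\},\\
\beta_{jl}&:=q_jq_l-h_{jl}=\min\{q_jq_l,\;p_j(2q_l-p_l)\},
\end{align*}
and define the \emph{cost} of the window $\omega$ for the block $F_j$ by
\begin{equation}\label{cost}
w_j(\omega):=\sum_{l<\omega}\beta_{jl}+\sum_{i>\omega}\alpha_{ij}.
\end{equation}
Since $\alpha_{Rj}=\beta_{jR}=r\min\{p_j,q_j\}$, the regular block contributes the same amount to $w_j(\omega)$ for every $\omega$. If $F_j$ is $L_0$ or $L_0^T$, then $w_j(\omega)=0$ for every $\omega$.

A \emph{window system} is a partition of the chain (\ref{chain}) into finitely many intervals, together with one window inside each interval. Let $\omega(j)$ be the window of the interval that contains the type of $F_j$. The \emph{triangular ansatz space} of the window system is
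\[
\mathbb{T}(F):=\big\{aF+Fb\;\big|\;a_{ij}=0\text{ if }i>\omega(j),\ \ b_{ij}=0\text{ if }j<\omega(i)\big\}.
\]
To describe it, we group the blocks of $F$ by the intervals. We write each group as $F^-\oplus F^0\oplus F^+$, collecting the blocks before, in and after its window.

\begin{theorem}[Characterization of $\mathbb{T}(F)$]\label{thm_tri}
The space $\mathbb{T}(F)$ consists of all pencils that are block upper triangular with respect to the groups and whose diagonal blocks have the form
\begin{equation}\label{diagblock}
\begin{bmatrix}SF^-(\lambda)&Z(\lambda)\\0&F^+(\lambda)T\end{bmatrix}.
\end{equation}
Here $S$ and $T$ are arbitrary constant matrices, and $Z(\lambda)$ is an arbitrary pencil occupying the rows of $F^-\oplus F^0$ and the columns of $F^0\oplus F^+$. Moreover, $\mathbb{T}(F)$ is an $F$-space that contains $F$, and
\begin{equation}\label{dimT}
\dim\mathbb{T}(F)=p^2+q^2-\sum_{i,j}h_{ij}-\sum_jw_j(\omega(j)).
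\end{equation}
\end{theorem}

\begin{proof}
The blocks $a_{ij}F_j+F_ib_{ij}$ vary independently, and there are four cases.
\begin{enumerate}
\item Both $a_{ij}$ and $b_{ij}$ are free. This happens if $F_i$ is in an earlier group than $F_j$, or if $F_i$ lies in $F^-\oplus F^0$ and $F_j$ in $F^0\oplus F^+$ of the same group. By (F1) the block is an arbitrary pencil, and it contributes $p_ip_j+q_iq_j-h_{ij}$ to the dimension.
\item Only $a_{ij}$ is free. Then $F_i$ lies in $F^-\oplus F^0$ and $F_j$ in $F^-$ of the same group. As $F_j\ne L_0^T$, the map $a_{ij}\mapsto a_{ij}F_j$ is injective, so the contribution is $p_ip_j$.
\item Only $b_{ij}$ is free. Then $F_i$ lies in $F^+$ and $F_j$ in $F^0\oplus F^+$ of the same group, and likewise the contribution is $q_iq_j$.
\item Neither is free. Then $\theta_i>\theta_j$, so the contribution is $0=h_{ij}$.
\end{enumerate}
This proves the description of $\mathbb{T}(F)$. In every case the contribution is $p_ip_j+q_iq_j-h_{ij}$, reduced by $\alpha_{ij}$ if $i>\omega(j)$ and by $\beta_{ij}$ if $j<\omega(i)$. Summation gives (\ref{dimT}).

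The pencil $F$ itself is obtained with $S=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $T=[\,0\;\;I\,]$. For parameters close to those of $F$, row and column operations close to the identity transform (\ref{diagblock}) into
\[
\begin{bmatrix}F^-&*&*\\0&Z^0&*\\0&0&F^+\end{bmatrix}
\]
with $Z^0$ close to $F^0$. By (F1) the tangent space at $F^0$ contains all pencils of that size, so $Z^0$ is strictly equivalent to $F^0$. We arrive at a block upper triangular pencil with diagonal blocks $F_j$. Again by (F1), its off-diagonal blocks can be eliminated one superdiagonal after another. Thus all members of $\mathbb{T}(F)$ near $F$ are strictly equivalent to $F$, and they form a Zariski dense set.
\end{proof}

Formula (\ref{dimT}) asks us to give each block a cheap window. Different blocks may prefer different windows, but their preferences never conflict.

\begin{proposition}\label{prop_windows}
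There is a window system with $w_j(\omega(j))=\min_\omega w_j(\omega)$ for all $j$.
\end{proposition}

\begin{proof}
Choose $E\ge2$ such that all minimal indices of $F$ are at most $E-2$. Number the windows
\[
\{L_0,L_1\},\ldots,\{L_{E-1},L_E\},\{L_E^T,L_{E-1}^T\},\ldots,\{L_1^T,L_0^T\}
\]
as $\omega_0,\ldots,\omega_K$. The two middle windows $\omega_{E-1}$ and $\omega_E$ have the same cost, and so do all windows left out. For $1\le s\le K$, $s\ne E$, let $\tau_s$ be the slope of the type shared by $\omega_{s-1}$ and $\omega_s$. Put $\tau_0=0$, $\tau_E=1$ and $\tau_{K+1}=\infty$. The $\tau_s$ increase, and both members of $\omega_s$ have their slopes in $[\tau_s,\tau_{s+1}]$.

Let $0<\theta_j<\infty$. In the step from $\{L_e,L_{e+1}\}$ to $\{L_{e+1},L_{e+2}\}$, each block $L_e$ raises $w_j$ and each block $L_{e+2}$ lowers $w_j$ by
\[
\min\{(e+2)p_j,(e+1)q_j\}=(e+2)\,q_j\min\Big\{\theta_j,\frac{e+1}{e+2}\Big\}.
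\]
In the step from $\{L_{e+2}^T,L_{e+1}^T\}$ to $\{L_{e+1}^T,L_e^T\}$, each block $L_{e+2}^T$ raises and each block $L_e^T$ lowers $w_j$ by $(e+1)q_j\min\{\theta_j,\frac{e+2}{e+1}\}$. Hence there are numbers $c_t$, independent of $j$, with
\[
w_j(\omega_s)=w_j(\omega_0)+q_j\sum_{t=1}^sc_t\min\{\theta_j,\tau_t\}.
\]
For $0<\theta<\infty$ put $x_t=c_t\min\{\theta,\tau_t\}$, and let $\sigma(\theta)$ be the least $s\in\{0,\ldots,K\}$ that minimizes $\sum_{t\le s}x_t$. Thus $\sigma(\theta)=s$ if and only if
\begin{equation}\label{partial}
\sum_{t=u}^sx_t<0\quad(1\le u\le s),\qquad\sum_{t=s+1}^ux_t\ge0\quad(s<u\le K).
\end{equation}

Suppose that $\sigma(\theta)=s$, and let $\theta'\in(0,\infty)$ satisfy $\theta\le\theta'\le\tau_{s+1}$ or $\tau_s\le\theta'\le\theta$. Passing from $\theta$ to $\theta'$ multiplies $x_t$ by $\kappa_t=\min\{\theta',\tau_t\}/\min\{\theta,\tau_t\}>0$. In the first case $\kappa_t$ is nondecreasing in $t$ and constant for $t\ge s+1$. In the second case it is nonincreasing and constant for $t\le s$. So in both cases $\kappa_t$ is nondecreasing for $t\le s$ and nonincreasing for $t\ge s+1$. Summation by parts shows that (\ref{partial}) also holds for the numbers $\kappa_tx_t$, that is, $\sigma(\theta')=s$.

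The function $\sigma$ is constant on $(0,\tau_1]$ and on $[\tau_K,\infty)$, and we extend it by these constants to $0$ and $\infty$. We have shown that every nonempty set $\sigma^{-1}(s)$ is an interval containing $[\tau_s,\tau_{s+1}]$. These intervals with the windows $\omega_s$ form a window system. It is optimal for all blocks with $0<\theta_j<\infty$, and for the remaining blocks all costs are zero.
\end{proof}

\section{The Dimension Theorem}\label{sec_main}

We now prove that no $F$-space is larger than the best triangular ansatz space. The first step replaces an arbitrary $F$-space by a family of subspaces that respects the blocks of $F$.

\begin{lemma}\label{lem_split}
For every $F$-space $\V$ there are subspaces $A_{ij}\subseteq\F^{p_i\times p_j}$ and $B_{ij}\subseteq\F^{q_i\times q_j}$ such that
\begin{equation}\label{splitdim}
\sum_{i,j}(\dim A_{ij}+\dim B_{ij})=\dim\V+\sum_{i,j}h_{ij}+z_R
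\end{equation}
and, for all $i,j,l$,
\begin{equation}\label{orth}
aF_jb\in\cT_{il}\qquad\text{whenever } a\in A_{ij},\ b\in B_{jl}.
\end{equation}
\end{lemma}

\begin{proof}
After replacing $\V$ by a strictly equivalent space, we may assume that $F\in\V$ and that all members of $\V$ near $F$ are strictly equivalent to $F$. Then $\V\subseteq\cT$. So the dimension of
\[
\mathcal{W}=\{(a,b)\mid aF+Fb\in\V\}
\]
is the right-hand side of (\ref{splitdim}). For $(a,b)\in\mathcal{W}$ and small $t$, the curve
\[
(I-ta)\big(F+t(aF+Fb)\big)(I-tb)=F-t^2(aFb+a^2F+Fb^2)+O(t^3)
\]
stays in the class of $F$. Its velocity at $t=0$ vanishes, so its acceleration is a tangent vector. Therefore
\begin{equation}\label{second}
aFb\in\cT\qquad\text{for all }(a,b)\in\mathcal{W}.
\end{equation}

Give the block $a_{ij}$ the weight $u_i+v_j$ and the block $b_{jl}$ the weight $u'_l-v_j$. Here the integers $u_i,v_j,u'_l$ are chosen so that all blocks of $a$ and $b$ have different weights. Let $g_t$ multiply each block of weight $m$ by $t^m$. This multiplies the block $(i,l)$ of $aFb$ by $t^{u_i+u'_l}$, so (\ref{second}) also holds on $g_t\mathcal{W}$.

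Let $A_{ij}$ consist of the blocks $a_{ij}$ of those elements of $\mathcal{W}$ in which all blocks of lower weight vanish, and define $B_{jl}$ likewise. These spaces are the successive quotients of a filtration of $\mathcal{W}$, which gives (\ref{splitdim}). Suppose that $x,x'\in\mathcal{W}$ give rise to $a_{ij}\in A_{ij}$ and $b_{jl}\in B_{jl}$, of weights $m$ and $m'$. As $t\to0$, the element $t^{-m}g_tx+t^{-m'}g_tx'$ of $g_t\mathcal{W}$ tends to the pair that has the blocks $a_{ij}$ and $b_{jl}$ and is zero elsewhere. Since $\cT$ is closed, (\ref{orth}) follows.
\end{proof}

Condition (\ref{orth}) prevents $A_{ij}$ and $B_{jl}$ from both being large. To quantify this, let $\cP_e^m$ be the space of vectors of $m$ polynomials of degree at most $e$.

\begin{lemma}\label{lem_poly}
Let $W$ be a subspace of $\cP_e^m$.
\begin{enumerate}
\item If $W$ spans a space of dimension $\gamma$ over $\F(\lambda)$, then $\dim W\le\gamma(e+1)$.
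\item $\dim(W+\lambda W)\ge\frac{e+2}{e+1}\dim W$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The projection onto $\gamma$ suitable coordinates is injective on $W$.

2. For $m=1$ and $W\ne0$ we have $\dim(W+\lambda W)\ge\dim W+1$ and $\dim W\le e+1$. For $m>1$ let $W'$ be the kernel and $W''$ the range of the projection of $W$ onto the first coordinate. On $W+\lambda W$ this projection has range $W''+\lambda W''$, and its kernel contains $W'+\lambda W'$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{lem_pair}
Let $F_j$ be any block other than $L_0$ and $L_0^T$. Let $F_l$ and $F_i$ be singular blocks with $\theta_l<\theta_i$ whose types are not neighbors in (\ref{chain}). Then $\alpha_{ij},\beta_{jl}>0$, and (\ref{orth}) implies
\[
\frac{\codim A_{ij}}{\alpha_{ij}}+\frac{\codim B_{jl}}{\beta_{jl}}\ge1.
\]
\end{lemma}

\begin{proof}
Positivity holds because $F_i\ne L_0,L_1$ and $F_l\ne L_1^T,L_0^T$. Transposition reverses (\ref{chain}) and exchanges the two fractions. So we may assume that $F_l=L_\epsilon$ and that one of the following holds:
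\[
\text{(a) } F_i=L_{e+2}\text{ with }e\ge\epsilon,\qquad\text{(b) }F_i=L_\eta^T\text{ and }p_j\le q_j.
\]

Multiplication by $F_j$ maps $\cP_e^{q_j}$ into $\cP_{e+1}^{p_j}$. This map is injective if $F_j$ is $R$ or some $L_g^T$. If $F_j=L_g$, its kernel consists of the multiples of $\Lambda_g$, so it is injective for $e\le g-1$ and surjective for $e\ge g-1$. In all cases its rank is
\[
\rho(e)=\min\{q_j(e+1),\;p_j(e+2)\},
\]
and $\rho(\epsilon)=\beta_{jl}$. Define
\[
W_\epsilon=\{b\Lambda_\epsilon\mid b\in B_{jl}\},\qquad W_{e+1}=W_e+\lambda W_e,\qquad y_e=\frac{\dim F_jW_e}{\rho(e)}.
\]
Then $y_{e+1}\ge y_e$. Indeed, if multiplication by $F_j$ is injective on $\cP_{e+1}^{q_j}$, we apply Lemma \ref{lem_poly}.2 to $W_e$. Otherwise it is surjective in the degrees $e$ and $e+1$, and we apply Lemma \ref{lem_poly}.2 to $F_jW_e$.

Put $y=y_\epsilon$. Since $b\mapsto b\Lambda_\epsilon$ is an isomorphism onto $\cP_\epsilon^{q_j}$, we have $\codim B_{jl}\ge(1-y)\beta_{jl}$. It remains to show that $\codim A_{ij}\ge y\alpha_{ij}$. By (\ref{orth}) each $aF_jb$ has the form $a'L_\epsilon+F_ib'$. Multiplying by $\Lambda_\epsilon$ and by powers of $\lambda$ yields
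\begin{equation}\label{incl}
aF_jW_e\subseteq F_i\cP_e^{q_i}\qquad(a\in A_{ij},\ e\ge\epsilon).
\end{equation}

(a) For $z\in\cP_{e+1}^{e+2}$ let $\varphi(z)$ be the sum over $s=1,\ldots,e+2$ of the coefficient of $\lambda^{e+2-s}$ in $z_s$. For $z\in L_{e+2}\cP_e^{e+3}$ this sum telescopes to zero. The pairing $(a,z)\mapsto\varphi(az)$ between $\F^{(e+2)\times p_j}$ and $\cP_{e+1}^{p_j}$ is nondegenerate, and by (\ref{incl}) it vanishes on $A_{ij}\times F_jW_e$. Hence $\codim A_{ij}\ge\dim F_jW_e\ge y\rho(e)=y\alpha_{ij}$.

(b) All the spaces $F_jW_e$ have the same span over $\F(\lambda)$, of dimension $\gamma$ say. By Lemma \ref{lem_poly}.1 we have $y\rho(e)\le\gamma(e+2)$. Letting $e\to\infty$ gives $\gamma\ge yp_j$. By (\ref{incl}), the row vectors $\Lambda_\eta^Ta$ with $a\in A_{ij}$ annihilate this span. Lemma \ref{lem_poly}.1 now gives $\dim A_{ij}\le(p_j-\gamma)(\eta+1)$. Hence $\codim A_{ij}\ge yp_j(\eta+1)=y\alpha_{ij}$.
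\end{proof}

\begin{lemma}\label{lem_regpair}
If $r>0$, then (\ref{orth}) implies that $\codim A_{Rj}+\codim B_{jR}$ is at least $\beta_{jR}$ for singular $F_j$, and at least $\beta_{RR}-z_R$ for $F_j=R$.
\end{lemma}

\begin{proof}
Choose $\mu$ with $\det R(\mu)\ne0$. Replacing every pencil $\lambda X+Y$ by $\lambda(\mu X+Y)+X$ changes neither (\ref{orth}) nor the nullities of (\ref{tangent}). After this substitution and a row transformation of $R$, we may assume that $R=\lambda I-J$. Write $F_j=\lambda G_1+G_0$. The functional $\lambda X+Y\mapsto\tr(JX+Y)$ vanishes on $\cT_{RR}$. So the bilinear form
\[
(a,b)\mapsto\tr\big(a(G_1bJ+G_0b)\big)
\]
vanishes on $A_{Rj}\times B_{jR}$, and the sum of the two codimensions is at least the rank of this form. Now $G_1bJ+G_0b=0$ holds if and only if $a'R+F_jb=0$ for some $a'$, which is then equal to $-G_1b$. So the rank is $q_jr-h_{jR}$ for singular $F_j$, and $r^2-z_R$ for $F_j=R$.
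\end{proof}

\begin{theorem}[Dimension Theorem]\label{thm_main}
Let $F=\bigoplus_jF_j$ be any real or complex $p\times q$ pencil in the form of Section \ref{sec_prelim}. Then
\begin{equation}\label{mainformula}
d(F)=p^2+q^2-\sum_{i,j}h_{ij}-\sum_j\min_\omega w_j(\omega),
\end{equation}
and this dimension is attained by a triangular ansatz space.
\end{theorem}

\begin{proof}
Theorem \ref{thm_tri} and Proposition \ref{prop_windows} provide a triangular ansatz space of this dimension. Conversely, let $\V$ be an $F$-space and take $A_{ij},B_{ij}$ from Lemma \ref{lem_split}. With
\[
\Delta_j=\sum_i\codim A_{ij}+\sum_l\codim B_{jl},
\]
equation (\ref{splitdim}) reads $\dim\V=p^2+q^2-\sum h_{ij}-z_R-\sum_j\Delta_j$. It suffices to show that $\Delta_j\ge\min w_j$ for singular $F_j$ and that $\Delta_R\ge\min w_R-z_R$. This is trivial if $F_j$ is $L_0$ or $L_0^T$, so fix any other block $F_j$.

For $0<u<1$, consider the first singular block $F_l\ne L_1^T,L_0^T$ with $\codim B_{jl}<u\beta_{jl}$. Let $\omega_u$ be the window whose first member is the type of this block. If there is no such block, let $\omega_u=\{L_1^T,L_0^T\}$. By this choice, every singular block with $l<\omega_u$ satisfies $\codim B_{jl}\ge u\beta_{jl}$. By Lemma \ref{lem_pair}, every singular block with $i>\omega_u$ satisfies $\codim A_{ij}>(1-u)\alpha_{ij}$.

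Thus the term $\beta_{jl}$ of a singular block $F_l$ occurs in $w_j(\omega_u)$ only for a set of $u$ of measure at most $\codim B_{jl}/\beta_{jl}$. Likewise, the term $\alpha_{ij}$ of a singular block $F_i$ occurs only for a set of measure at most $\codim A_{ij}/\alpha_{ij}$. The regular block always contributes $\beta_{jR}$, which we read as zero if $r=0$. Therefore
\[
\min_\omega w_j(\omega)\le\int_0^1w_j(\omega_u)\,du\le\beta_{jR}+\sum_{i\ne R}\codim A_{ij}+\sum_{l\ne R}\codim B_{jl}.
\]
Lemma \ref{lem_regpair} completes the proof.
\end{proof}

Notice that the elementary divisors of $F$ enter (\ref{mainformula}) only through $r$, although the dimension of the class of $F$ depends on them.

\begin{example}
Let $F=\lambda I_r\oplus0_{(p-r)\times(q-r)}$. The $F$-spaces are the spaces $\lambda\U$ in which $\U$ is a space of $p\times q$ matrices of maximal rank $r$. Here $\sum h_{ij}=p(p-r)+q(q-r)$ and $\min w_R=r\min\{p,q\}$, and all other costs vanish. Hence $d(F)=r\max\{p,q\}$, which is Flanders' bound \cite{Fla}.
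\end{example}

For a singular $P(\lambda)$, Theorem \ref{thm_main} gives the largest dimension of a vector space of strong linearizations for each possible choice of their minimal indices. If these indices are left free, the answer becomes very simple.

\begin{corollary}\label{cor_main}
Let $P(\lambda)$ be an $n\times n$ regular or singular matrix polynomial of degree $k\ge2$ and rank $n-\delta$. Let $r$ be the sum of the degrees of its finite and infinite elementary divisors. Then the largest dimension of a vector space of $kn\times kn$ strong linearizations for $P(\lambda)$ is
\[
kn\,(2kn-2\delta-r).
\]
\end{corollary}

\begin{proof}
Let $F$ be the Kronecker form of a strong linearization. Its minimal indices satisfy $\sum\epsilon+\sum\eta+r=N-\delta$. By Theorem \ref{thm_main}, the upper bound follows once we show that
\[
\dim\mathbb{T}(F)\le N\Big(2\sum\epsilon+r+2\sum\eta\Big).
\]
The intervals whose windows have the form $\{L_e,L_{e+1}\}$ make up an initial segment of (\ref{chain}). After a transposition if necessary, this segment contains the type $R$. So all blocks outside it have the form $L_\eta^T$, and the columns of such a block carry at most $2\eta N$ parameters. In the remaining columns we count by rows. The rows of the blocks outside the segment are zero there. The rows of a block $L_\epsilon$ carry at most $2\epsilon N$ parameters. For $F_i=R$ or $F_i=L_\eta^T$ inside the segment, all $a_{ij}$ in question vanish, so its rows carry at most $q_iN$ parameters. This proves the bound.

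If $\delta=0$, then $r=N$ and the space of all $SF$ attains the bound. If $\delta>0$, let $F^0$ be a sum of $\delta$ blocks $L_\epsilon$ whose indices differ by at most one and add up to $N-\delta-r$. Let $R$ carry the elementary divisors of $P$. Then $F^0\oplus R$, bordered by $\delta$ zero rows, is a strong linearization for $P$. A single interval with a window containing the types of $F^0$ yields a space of dimension $2(N-\delta-r)N+rN$.
\end{proof}

\begin{example}
Let $\phi_j$ be the Chebyshev polynomials of the first kind and
\[
P(\lambda)=\begin{bmatrix}1\\\phi_2\end{bmatrix}\begin{bmatrix}1&\phi_1\end{bmatrix}=\begin{bmatrix}\phi_0&\phi_1\\\phi_2&\frac12(\phi_3+\phi_1)\end{bmatrix}.
\]
Then $n=2$, $k=3$, $\delta=1$ and $r=0$. The right and left minimal indices of $P$ are $1$ and $2$, so $F_\Phi^P$ has the Kronecker form $L_3\oplus L_2^T$ \cite[Sec.~7]{DDM}. We find $\sum h_{ij}=7$, and the minimal costs of the two blocks are $9$ and $8$. Hence $d(F_\Phi^P)=72-7-17=48$. One optimal space consists of all $6\times6$ pencils with $[\,0\;0\;0\;\lambda^2\;\lambda\;1\,]\,\cL(\lambda)=0$. In comparison, $\dim\mathbb{M}_1(P)=27$, while Corollary \ref{cor_main} gives $60$ when other minimal indices are allowed.
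\end{example}

\section{The Largest Spaces for Regular Matrix Polynomials}\label{sec_reg}

For regular $P(\lambda)$ the dimension in Corollary \ref{cor_main} is $k^2n^2$. It is attained by replacing $v\otimes I_n$ in (\ref{M1}) with an arbitrary $kn\times n$ matrix. We now find all spaces of this dimension, without requiring the linearizations to be strong. The proof of the next lemma follows the approach of \cite{MOR} to Gerstenhaber's theorem.

\begin{lemma}\label{lem_UK}
Let $\U$ and $\K$ be subspaces of $\F^{N\times N}$. Assume that $\U$ contains a nonsingular matrix and that $\det(A+Z)=\det A$ for all $A\in\U$, $Z\in\K$. Then $\dim\U+\dim\K\le N^2$. If equality holds, there are nonsingular $S,T$ and a partition $N=N_1+\cdots+N_s$ for which $S\U T$ is the space of all block upper triangular matrices and $S\K T$ is the space of all strictly block upper triangular matrices.
\end{lemma}

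\begin{proof}
We may assume that $I\in\U$. For nonsingular $A\in\U$ and $Z\in\K$ the matrix $A^{-1}Z$ is nilpotent. Expanding $\tr((I-tA)^{-1}Z)=0$ in powers of $t$ gives
\[
\tr(AZ)=\tr(A^2Z)=0\qquad(A\in\U,\ Z\in\K).
\]
So $\K\subseteq\U^\perp$ with respect to the form $\tr(XY)$, which proves the inequality.

Now let $\K=\U^\perp$. Then $A^2\in\U$ for all $A\in\U$, so $\U$ is closed under $\circ$. From $\tr((A\circ Z)A')=\tr(Z(A\circ A'))=0$ for $A,A'\in\U$ we get $A\circ Z\in\K$. Since $\tr Z^2=0$ on $\K$, we also have $\K\subseteq\K^\perp=\U$. Hence $\K$ is a space of nilpotent matrices that is closed under $\circ$.

Take a maximal chain of $\U$-invariant subspaces. On each quotient of the chain, the maps induced by $\K$ have a nonzero common kernel by (F3). This kernel is $\U$-invariant because $ZAx=(A\circ Z)x-AZx$. So it is the whole quotient. In a basis adapted to the chain, $\U$ is therefore block upper triangular and $\K$ is strictly block upper triangular. Since the dimensions add up to $N^2$, both spaces contain all such matrices.
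\end{proof}

\begin{theorem}[Characterization of the Largest Spaces]\label{thm_regular}
Let $P(\lambda)$ be an $n\times n$ regular matrix polynomial of degree $k\ge2$, and let $\V$ be a vector space of linearizations for $P(\lambda)$. Then $\dim\V\le k^2n^2$. Equality holds if and only if $\V$ is strictly equivalent to a space
\begin{equation}\label{extremal}
\begin{bmatrix}\V_1&*&\cdots&*\\&\V_2&\ddots&\vdots\\&&\ddots&*\\0&&&\V_s\end{bmatrix}.
\end{equation}
Here all blocks vary independently, each $*$ is an arbitrary pencil, and each $\V_i$ is $\{XG_i\mid X\in\F^{N_i\times N_i}\}$ or $\{G_iX\mid X\in\F^{N_i\times N_i}\}$ for a regular $N_i\times N_i$ pencil $G_i$.
\end{theorem}

\begin{proof}
Choose $\mu\in\F$ with $\det P(\mu)\ne0$, and write the members of $\V$ as $X+(\lambda-\mu)Y$. With $f(t)=\det P(\mu+t)/\det P(\mu)$ we have
\begin{equation}\label{detf}
\det(X+tY)=f(t)\det X
\end{equation}
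for almost every member, and hence for every member. Let $\U$ be the space of all $X$ that occur, and let $\K=\{Z\mid(\lambda-\mu)Z\in\V\}$. Replacing $Y$ by $Y+Z/t$ in (\ref{detf}) gives
\begin{equation}\label{detZ}
\det(X+tY+Z)=\det(X+tY)\qquad(Z\in\K)
\end{equation}
for $t\ne0$, and so for all $t$. Taking $t=0$, Lemma \ref{lem_UK} shows that $\dim\V=\dim\U+\dim\K\le N^2$. The spaces (\ref{extremal}) clearly have dimension $N^2$.

Now let $\dim\V=N^2$. We may assume that $\U$ and $\K$ are triangular as in Lemma \ref{lem_UK}. For nonsingular $X$ and small $t$, equation (\ref{detZ}) shows that $(X+tY)^{-1}\in\K^\perp=\U$. Hence $Y$ is block upper triangular. The members with nonsingular $X$ span $\V$, so all of $\V$ is block upper triangular.

Let $\V_i$ be the space of the $i$th diagonal blocks $X_i+(\lambda-\mu)Y_i$. For nonsingular $X$, the polynomial $\det(X_i+tY_i)/\det X_i$ is one of the finitely many divisors of $f$ with constant term one. Since $\V$ is not a finite union of proper algebraic subsets, one divisor serves for all members. So $\V_i$ satisfies an identity of the form (\ref{detf}), and the first part of the proof gives $\dim\V_i\le N_i^2$. As $X_i$ is arbitrary, $Y_i=\psi(X_i)$ for a linear map $\psi$. Counting dimensions shows that $\V$ contains all block upper triangular pencils with diagonal blocks in the $\V_i$.

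For small $t$, (F2) applies to $\mathrm{id}+t\psi$. If $N_i>1$, the maps $X\mapsto SX^TT$ with arbitrary $S,T$ form a closed set that does not contain the identity. So for all small $t$ the matrix of $\mathrm{id}+t\psi$ is a Kronecker product $T_t^T\otimes S_t$. Fix a small $t\ne0$. Then $\frac12(I\otimes I+T_t^T\otimes S_t)$ is a Kronecker product as well, which forces $S_t$ or $T_t$ to be a multiple of $I$. Hence $\psi(X)=XC$ or $\psi(X)=CX$ for a fixed $C$, and we may take $G_i=I+(\lambda-\mu)C$.
\end{proof}

Thus the anchor pencil description (\ref{M1}) from \cite{FS1} reflects a general phenomenon. Every largest space for a regular polynomial is built from one-sided multiples of anchor pencils.

\section{Characterization of the Optimal Ansatz Equations}\label{sec_ansatz}

The spaces considered so far may depend on $P(\lambda)$ in an arbitrary way, for instance through its eigenstructure. Equation (\ref{ansatz}) with fixed $v$ is useful because it is linear in $\cL$ and $P$ and can be solved for every $P$. We take these properties as a definition.

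A \emph{linear ansatz} is a vector space $\E$ of $N\times N$ pencils together with a linear map $\pi$ from $\E$ onto the space of $n\times n$ matrix polynomials of degree at most $k$, such that almost every $\cL\in\E$ is a linearization for $\pi(\cL)$. The solutions of the ansatz equation $\pi(\cL)=P$ then have $\dim\ker\pi$ \emph{free parameters}.

For $\epsilon+\eta=k-1$, let $\E_\eta$ be the space of all pencils
\[
\cL=\begin{bmatrix}M(\lambda)&(L_\eta^T\otimes I_n)C_2\\C_1(L_\epsilon\otimes I_n)&0\end{bmatrix}
\]
with an arbitrary pencil $M$ and arbitrary square matrices $C_1,C_2$. Put
\[
\pi_\eta(\cL)=(\Lambda_\eta^T\otimes I_n)\,M\,(\Lambda_\epsilon\otimes I_n).
\]
This is the block Kronecker ansatz of \cite{FS2}, see also \cite{BDPSZ}. It is a linear ansatz by \cite[Thms.~1 and 2]{FS2}, and $\dim\E_\eta=N^2+n^2$.

\begin{theorem}[Optimal Ansatz Theorem]\label{thm_ansatz}
Every linear ansatz $(\E,\pi)$ has at most $k(k-1)n^2$ free parameters. Equality holds if and only if there are $\eta\in\{0,\ldots,k-1\}$ and nonsingular $S,T$ such that $S\E T=\E_\eta$ and either $\pi(\cL)=\pi_\eta(S\cL T)$ for all $\cL\in\E$, or $\pi(\cL)=\pi_\eta(S\cL T)^T$ for all $\cL\in\E$.
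\end{theorem}

\begin{proof}
Since $\dim\ker\pi=\dim\E-(k+1)n^2$, the bound says that $\dim\E\le N^2+n^2$. The spaces $\E_\eta$ attain it. We will repeatedly use that if a nonzero polynomial on $\E$ is invariant under translation by a subspace, then so are its factors.

Write $\cL=\lambda X+Y$ and $\pi(\cL)=\sum_i\lambda^iP_i$. For almost every $\cL$, the polynomial $\det\cL(\lambda)$ is a nonzero multiple of $\det\pi(\cL)(\lambda)$. Hence $\det X\det P_0=\det Y\det P_k$ on $\E$. As $\pi$ is onto, $\det P_k$ is irreducible and does not divide $\det P_0$. So $c=\det X/\det P_k$ is a nonzero polynomial on $\E$, and
\begin{equation}\label{detc}
\det\cL(\lambda)=c(\cL)\det\pi(\cL)(\lambda)\qquad(\cL\in\E).
\end{equation}
From now on only (\ref{detc}) and the surjectivity of $\pi$ are used.

\emph{Step 1: the bound.} For $\mu\in\F$ let $\U_\mu=\{\cL(\mu)\mid\cL\in\E\}$ and $\K_\mu=\{Z\mid(\lambda-\mu)Z\in\E\}$. The polynomial $\det\cL(\mu)$ is invariant under translation by $(\lambda-\mu)\K_\mu$. So are its factors $c$ and $\det\pi(\cL)(\mu)$. By (F4), it follows that $\pi((\lambda-\mu)Z)=(\lambda-\mu)Q_Z(\lambda)$ for a matrix polynomial $Q_Z$ that depends linearly on $Z\in\K_\mu$. Applying (\ref{detc}) to $\cL+t(\lambda-\mu)Z$ and rescaling $t$ gives
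\begin{equation}\label{detQ}
\det(\cL(\lambda)+tZ)=c(\cL)\det\big(\pi(\cL)(\lambda)+tQ_Z(\lambda)\big).
\end{equation}
The space $\K_\mu^0=\{Z\in\K_\mu\mid Q_Z(\mu)=0\}$ has codimension at most $n^2$ in $\K_\mu$. By (\ref{detQ}) at $\lambda=\mu$, Lemma \ref{lem_UK} applies to $\U_\mu$ and $\K_\mu^0$. Hence $\dim\E=\dim\U_\mu+\dim\K_\mu\le N^2+n^2$. For the rest of the proof we assume equality.

\emph{Step 2: $\K_\mu$ does not depend on $\mu$.} Suppose that some $Z\in\K_\mu$ does not lie in $\E$. By (\ref{detQ}), the definitions $\pi(\cL+tZ)=\pi(\cL)+tQ_Z$ and $c(\cL+tZ)=c(\cL)$ extend (\ref{detc}) to $\E\oplus\F Z$. This contradicts Step 1. So for all $\mu$,
\[
\K_\mu=\K:=\{Z\mid Z\in\E\text{ and }\lambda Z\in\E\}.
\]
Moreover, $c$ is invariant under translation by $(\lambda-\mu)\K$ for every $\mu$, and hence under translation by $\K$.

\emph{Step 3: the zero block.} For each $\mu$ we have equality in Lemma \ref{lem_UK}. Thus there are chains of subspaces $0=\cX_0(\mu)\subset\cdots\subset\cX_s(\mu)=\F^N$ and $0=\cY_0(\mu)\subset\cdots\subset\cY_s(\mu)=\F^N$ with $\dim\cX_i(\mu)=\dim\cY_i(\mu)$ such that
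\begin{align*}
\U_\mu&=\{A\mid A\cX_i(\mu)\subseteq\cY_i(\mu)\text{ for all }i\},\\
\K_\mu^0&=\{Z\mid Z\cX_i(\mu)\subseteq\cY_{i-1}(\mu)\text{ for all }i\ge1\}.
\end{align*}
Up to constants, the irreducible factors of $\det\cL(\mu)$ are the determinants of the $s$ diagonal blocks. By (\ref{detc}), one of them, say the $m$th, is a multiple of $\det\pi(\cL)(\mu)$. So this block has size $n$, and $c$ is a multiple of the product of the other determinants. Since $c$ is invariant under translation by $\K\subseteq\U_\mu$, the other diagonal blocks vanish on $\K$ by (F4). As $\dim\K=\dim\K_\mu^0+n^2$, the space $\K$ consists of all block upper triangular matrices whose diagonal blocks other than the $m$th are zero. At this point $s$ and $m$ may depend on $\mu$.

This description shows that, for every $\mu$, the common kernel of $\K$ is one of the $\cX_i(\mu)$, and every space $\K x$ with $x\in\F^N$ is one of the $\cY_i(\mu)$. Suppose that $m\ge3$ for some $\mu_0$. Then the common kernel of $\K$ is $\cX_1(\mu_0)$, and $\K x=\cY_1(\mu_0)$ for $x\in\cX_2(\mu_0)\setminus\cX_1(\mu_0)$. These two spaces have equal dimension, so they are corresponding members of the chains for every $\mu$. Hence $\cL(\mu)\cX_1(\mu_0)\subseteq\cY_1(\mu_0)$ for all $\mu$ and all $\cL\in\E$. As a polynomial in $\cL$ and $\lambda$, the determinant $\det\cL(\lambda)$ then splits into two factors. Both involve $\lambda$, because $\det X\not\equiv0$. This contradicts (\ref{detc}), since $\det\pi(\cL)(\lambda)$ is irreducible in $\cL$ and $\lambda$, as the change of variables $P_0\mapsto\sum_i\lambda^iP_i$ shows. Thus $m\le2$, and by transposition $s\le m+1$.

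Consequently $\cX=\cX_{m-1}(\mu)$ is the common kernel of $\K$, and $\cY=\cY_m(\mu)$ is the sum of the ranges of its members. Neither depends on $\mu$. Put $n_1=\dim\cX$ and $n_2=N-n-n_1$. After a strict equivalence, $\cY$ is spanned by the first $n_1+n$ unit vectors and $\cX$ by the last $n_1$. Then every $\cL\in\E$ has the form
\[
\cL=\begin{bmatrix}M&B\\A&0\end{bmatrix},\qquad A\in\F[\lambda]^{n_2\times(n_2+n)},\quad B\in\F[\lambda]^{(n_1+n)\times n_1}.
\]

\emph{Step 4: the blocks $A$ and $B$.} Fix a member $\cL^0\in\E$ with $c(\cL^0)\ne0$, and denote its blocks by $A^0$ and $B^0$. For each $\mu\in\F$, all matrices $A(\mu)$ vanish on the $n$-dimensional space $\cX_m(\mu)/\cX$. This space is exactly the kernel of $A^0(\mu)$, since the diagonal blocks of $\cL^0(\mu)$ other than the $m$th are nonsingular. Likewise, all $B(\mu)$ map into $\cY_{m-1}(\mu)$, which is the range of $B^0(\mu)$.

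Let the columns of $V(\lambda)$ be a minimal basis of the right nullspace of $A^0$, with degrees $\epsilon_1,\ldots,\epsilon_n$. Let the columns of $U(\lambda)$ be a minimal basis of the left nullspace of $B^0$, with degrees $\eta_1,\ldots,\eta_n$. Then
\begin{equation}\label{AVUB}
AV=0,\qquad U^TB=0\qquad\text{for all }\cL\in\E.
\end{equation}
By Kronecker's theorem $\sum\epsilon_j\le n_2$ and $\sum\eta_i\le n_1$, and equality in both means that $A^0$ and $B^0$ have no regular part.

Minimal bases have full rank at every $\mu$, so $(U^TMV)(\mu)$ represents the $m$th diagonal block of $\cL(\mu)$. Thus $\cL\mapsto(U^TMV)(\mu)$ and $\cL\mapsto\pi(\cL)(\mu)$ are linear maps onto $\F^{n\times n}$ with proportional determinants. By (F4) they have the same kernel. Hence
\[
(U^TMV)(\mu)=\Psi_\mu\big(\pi(\cL)(\mu)\big)
\]
for a linear bijection $\Psi_\mu$ that multiplies the determinant by a nonzero constant. Choosing $\cL$ with constant $\pi(\cL)=C$ shows that $\Psi_\mu(C)$ is a polynomial in $\mu$. Choosing $\cL$ with $\pi(\cL)=\lambda^kC$ shows that its entry $(i,j)$ is zero or has degree at most $\eta_i+\epsilon_j+1-k$. Since $\Psi_\mu$ is onto, $\eta_i+\epsilon_j\ge k-1$ for all $i,j$. On the other hand,
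\[
\sum_i\eta_i+\sum_j\epsilon_j\le n_1+n_2=(k-1)n.
\]
So all these inequalities are equalities. It follows that $\epsilon_j=\epsilon$ and $\eta_i=\eta$ for all $i,j$, that $\epsilon+\eta=k-1$, and that $\Psi_\mu$ does not depend on $\mu$.

After a block diagonal strict equivalence we have $A^0=L_\epsilon\otimes I_n$ and $B^0=L_\eta^T\otimes I_n$, and we may take $V=\Lambda_\epsilon\otimes I_n$ and $U=\Lambda_\eta\otimes I_n$. Comparing coefficients in (\ref{AVUB}) gives $A=C_1(L_\epsilon\otimes I_n)$ and $B=(L_\eta^T\otimes I_n)C_2$, see \cite[Lem.~2]{FS2}. So $\E\subseteq\E_\eta$, and the dimensions agree. By (F2), $\pi(\cL)$ is $S_0\pi_\eta(\cL)T_0$ for all $\cL$, or its transpose for all $\cL$, with fixed nonsingular $S_0,T_0$. These factors are absorbed by the strict equivalence with $(I_{\eta+1}\otimes S_0)\oplus I$ and $(I_{\epsilon+1}\otimes T_0)\oplus I$, which maps $\E_\eta$ onto itself.
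\end{proof}

By (\ref{M1}), the ansatz (\ref{ansatz}) with fixed $v\ne0$ has exactly $k(k-1)n^2$ free parameters. It is therefore optimal for every orthogonal or degree-graded basis, and so is its transposed version defining $\mathbb{M}_2(P)$. These are the cases $\eta=0$ and $\eta=k-1$ of Theorem \ref{thm_ansatz}.

\section{A Note on Symmetry and Block-Symmetry}\label{sec_sym}

Let $X^{\mathcal{B}}$ denote the block-transpose of a matrix $X$ with $n\times n$ blocks. Step 1 of the last proof also limits the size of structured families.

\begin{proposition}\label{prop_sym}
Let $\E$ be a space of $N\times N$ pencils and $\pi$ a linear map on $\E$ such that almost every $\cL\in\E$ is a linearization for $\pi(\cL)$. Assume one of the following:
\begin{enumerate}
\item All members of $\E$ are symmetric, and the range of $\pi$ is the space of symmetric $n\times n$ matrix polynomials of degree at most $k$.
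\item $(\E,\pi)$ is a linear ansatz, all members of $\E$ are block-symmetric, and $\E$ contains a regular pencil of the form $G(\lambda)\otimes I_n$.
\end{enumerate}
Then $\dim\ker\pi\le\frac12k(k-1)n^2$. For odd $k$ the bound is attained in both cases.
\end{proposition}

\begin{proof}
Let $\mathbb{S}$ be the space of symmetric or block-symmetric $N\times N$ matrices, respectively, and let $m$ be $n(n+1)/2$ or $n^2$. By (F4), the derivation of (\ref{detc}) and (\ref{detQ}) remains valid, and $\K_\mu^0$ has codimension at most $m$ in $\K_\mu$. Choose $\mu$ and a nonsingular $A_0\in\U_\mu$, with $A_0=G(\mu)\otimes I_n$ in the second case. Differentiating $\tr((A_0+tA)^{-1}Z)=0$ shows that $\K_\mu^0$ is orthogonal to $A_0^{-1}\U_\mu A_0^{-1}$. Both are subspaces of $\mathbb{S}$, on which the trace form is nondegenerate. Hence
\[
\dim\ker\pi\le\dim\mathbb{S}+m-(k+1)m=\tfrac12k(k-1)n^2.
\]
For $k=2\eta+1$, take the members of $\E_\eta$ with $M=M^T$ and $C_2=C_1^T$, or with $M=M^{\mathcal{B}}$ and $C_2=C_1^{\mathcal{B}}$. These spaces have dimension $\dim\mathbb{S}+m$. Block diagonal $M$ show that $\pi_\eta$ has the required range, and $C_1$ and $C_2$ are nonsingular for almost every member.
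\end{proof}

Structured families of the kind used in this proof appear in \cite{BMPSV,FPS,FS2}.

\section{Conclusion}\label{sec_concl}

We determined the largest dimension of a vector space of real or complex pencils with any prescribed generic Kronecker form. This gave the largest dimension of a vector space of $kn\times kn$ strong linearizations for every $n\times n$ matrix polynomial of degree $k\ge2$. For regular polynomials we found all largest spaces. We also proved that the block Kronecker ansatz equations, among them those of $\mathbb{L}_1$, $\mathbb{L}_2$, $\mathbb{M}_1$ and $\mathbb{M}_2$ with fixed ansatz vector, are up to trivial changes the only linear ones with the greatest number of free parameters. Two questions are left open. For singular pencils we have the exact dimension and an optimal space, but no list of all optimal spaces. For even $k$ we have not determined the best bound in Proposition \ref{prop_sym}.

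\end{document}
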